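\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Bounds for Online Mobile Facility Location\\ on Unbounded Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online mobile facility location (OMFL), $k$ facilities move in a metric space in order to stay close to a growing set of requests. The cost at any time is the distance moved so far plus the total distance from the requests to their nearest facilities. Ghodselahi and Kuhn gave a deterministic $(1+\eps)$-competitive algorithm for uniform metrics and left general metrics open.

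We determine how far constant competitiveness extends. We allow an additive constant that depends on the space, on $k$ and on the initial configuration, and we do not restrict running time. For \emph{every} metric space $X$, we prove that deterministic algorithms have ratio $\Omega(1+\Gamma_k(X))$, where $\Gamma_k(X)$ measures how well up to $k$ points can be spread in large balls of $X$. We match this bound up to a universal constant. The optimal deterministic ratio is thus $\Theta(\log k/\log\log k)$ in the worst case, and already on the infinite binary tree and in the hyperbolic plane. It is $\Theta(m/\log m)$ in normed spaces of dimension $2\le m\le\log_2k$. For randomized algorithms against an oblivious adversary, no ratio below $3/2$ is possible on any unbounded space, but one universal constant is achievable on all spaces.
\end{abstract}

\section{Introduction}

A company that operates a fleet of mobile warehouses usually starts in one area and does not know how far its market will reach. Its customers need service for a long time, so it keeps relocating the fleet as new ones appear. Ghodselahi and Kuhn \cite{GK} modeled this task as online mobile facility location (OMFL). On a uniform metric, their deterministic algorithm pays at most $1+\eps$ times the optimum plus $O(k\log k+k/\eps)$. They presented this as a first step toward general metrics.

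The additive term in this guarantee is measured in units of the diameter. It pays for moving every facility across the whole space several times. If the region has no known bound, no fixed additive term can pay for that. We show that the guarantee then fails, and we determine by how much in each metric space. For example, a deterministic algorithm can have a ratio independent of $k$ in the Euclidean plane, but not in the hyperbolic plane.

\para{Paper Outline} The remainder of this section defines the problem, states the results and discusses earlier work. Section~\ref{sec:upper} describes and analyzes our algorithms. Section~\ref{sec:lower}, which can be read first, proves the lower bounds. Section~\ref{sec:conclusion} lists open questions.

\subsection{Problem Definition}

Let $(X,d)$ be a metric space, possibly infinite, with $k$ facilities at given initial points. Requests $x_1,x_2,\ldots\in X$ arrive one at a time, and after each one the algorithm may move facilities. Let $F_t$ be its configuration after request $t$, and let $M_t$ be the total distance moved by then. Its total cost is
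\[
\cost_t:=M_t+\sum_{j\le t}d(x_j,F_t).
\]
The sum is the \emph{assignment cost}. An offline algorithm moves directly to its final configuration. We write $\OPT_t$ for the infimum of its cost, which is non-decreasing in $t$. This is the model of \cite{GK}, except that $X$ is finite there.

An algorithm is \emph{$\gamma$-competitive}, for $\gamma\ge1$, if there is a constant $\beta$ such that
\[
\E[\cost_t]\le\gamma\cdot\OPT_t+\beta
\]
for every request sequence and every $t$. The constant $\beta$ may depend on $X$, on $k$ and on the initial configuration. Randomized algorithms face an oblivious adversary, and running time is not restricted. Constants hidden by asymptotic notation are universal.

\begin{remark}
For arbitrary initial configurations, a deterministic ratio below $k$ requires $\beta>0$. Let the facilities occupy $k$ of the $k+1$ points of a uniform metric. As in paging \cite{ST}, repeatedly placing many requests on an empty point forces $k$ moves while the optimum is at most $1$.
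\end{remark}

\subsection{Our Results}

Fix a point $o\in X$ and write $|x|:=d(o,x)$. Let $\psi(n):=\ln(n+16)/\ln\ln(n+16)$. This function is increasing and grows like $\log n/\log\log n$.

\begin{definition}[Packing Parameter]
For $n\ge2$, let $\sep_n(L)$ be the supremum of $\min_{i\ne j}d(p_i,p_j)$ over all points $p_1,\dots,p_n$ with $|p_i|\le L$. Define
\[
\eps_n:=\limsup_{L\to\infty}\frac{\sep_n(L)}{L}\in[0,2],
\qquad
\Gamma_k(X):=\max_{2\le n\le k}\eps_n\,\psi(n),
\qquad \Gamma_1(X):=0 .
\]
\end{definition}

The numbers $\eps_n$ and $\Gamma_k(X)$ do not depend on $o$. Our lower bound holds whatever additive constant the algorithm is granted.

\begin{theorem}\label{thm:lower}
For every metric space $X$, every $k$ and every initial configuration, every deterministic $\gamma$-competitive algorithm has $\gamma=\Omega(1+\Gamma_k(X))$.
\end{theorem}

The bound is tight in each individual space.

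\begin{theorem}\label{thm:upper}
For every metric space $X$, every $k$ and every initial configuration, there is a deterministic $O(1+\Gamma_k(X))$-competitive algorithm.
\end{theorem}

Randomization removes the dependence on $X$ and $k$, but it does not restore the ratio $1+\eps$.

\begin{theorem}\label{thm:rand}
Let $\Delta$ be the total distance from the initial facility positions to $o$.
\begin{itemize}
\item[(a)] On every metric space, some randomized algorithm has $\E[\cost_t]=O(\OPT_t+\Delta)$ for all $t$.
\item[(b)] On an unbounded metric space, no randomized algorithm is $\gamma$-competitive with $\gamma<3/2$, for any $k$ and any initial configuration.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
The following hold for deterministic algorithms.
\begin{itemize}
\item[(a)] The optimal ratio is $O(\psi(k))$ on every metric space. It is $\Theta(\psi(k))$ on the infinite binary tree with unit edges and in the hyperbolic plane.
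\item[(b)] In a normed space of dimension $m\ge1$, the optimal ratio is $\Theta(\psi(\min\{k,2^m\}))$.
\item[(c)] If all facilities start at the same point, the upper bounds in (a) and (b) hold with $\beta=0$.
\item[(d)] On a uniform metric with unit distances and at least $2k\ge32$ points, every $\gamma$-competitive algorithm has $\beta\ge\Omega(k\psi(k))-2\gamma k$.
\end{itemize}
\end{corollary}

For constant $\eps$, Theorem~1.2 of \cite{GK} achieves ratio $1+\eps$ on uniform metrics with additive term $O(k\psi(k))$. By part (d), no deterministic algorithm with a constant ratio improves the order of this term. By Theorem~\ref{thm:rand}(a), a randomized one reduces it to $O(k)$.

\subsection{Related Work}

Offline mobile facility location was introduced by Demaine et al.\ \cite{Dem}. Friggstad and Salavatipour \cite{FS} gave a constant-factor approximation for total movement. For the online problem, the only published bounds we know are those of \cite{GK}, which are proved on uniform metrics. Their lower bound (Theorem~1.1 there) concerns the additive term, and it applies to algorithms that keep the assignment cost within a prescribed additive distance of its minimum. Our adversary adapts their construction and needs no assumption on the algorithm. We also borrow their use of the inequality of arithmetic and geometric means to count phases.

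In consistent clustering, introduced by Lattanzi and Vassilvitskii \cite{LV}, one maintains an approximate $k$-median solution with few changes of centers. Fichtenberger et al.\ \cite{FLNS} achieve a constant factor, and Chan et al.\ \cite{CJWZ} a factor $1+\eps$, with a number of changes that is linear in $k$ up to polylogarithmic factors. These results count changes instead of distance, and their bounds grow with the input. Coester, Huang and Mitzenmacher \cite{CHM} charge for distance on general metrics. They also charge the clustering cost in every round, so their problem contains the $k$-server problem and its ratio must grow with $k$ even with randomization. Feldkord and Meyer auf der Heide \cite{FM} show that mobility removes the dependence on the number of clients in Euclidean online facility location. There, the number of facilities is not limited.

Our algorithms use several earlier ideas. Valuing a ball by its radius and mass goes back to Mettu and Plaxton \cite{MP}. Moseley, Newman and Pruhs \cite{MNP} maintain points that are separated relative to their masses, given a bound on the optimum. Closing redundant centers to make room, and pairing isolated centers with optimal ones, appear in \cite{FLNS}. Our randomized rule is a form of the marking algorithm of Fiat et al.\ \cite{Fiat}. What is new is a scheme whose movement can be summed over all thresholds and all distance scales with no loss beyond $\Gamma_k(X)$.

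\section{OMFL: An Upper Bound Analysis}\label{sec:upper}

This section proves Theorems~\ref{thm:upper} and~\ref{thm:rand}(a). The main work concerns the case of a common starting point and a known budget.

\begin{proposition}\label{prop}
Let all facilities start at $o$, let $B>0$, and let $g,L_0\ge0$ satisfy
\begin{equation}\label{eq:sep}
\sep_q(L)\le \frac{g\,(L+L_0)}{\psi(q)}\qquad\text{for all $L\ge0$ and $2\le q\le k$.}
\end{equation}
There are a deterministic and a randomized algorithm, both given $B$, with the following property. At every time $T$ with $\OPT_T<B$, the first has cost $O((1+g)(B+kL_0))$ and the second has expected cost $O(B)$.
\end{proposition}

\subsection{Algorithm Description}

The algorithm marks dense parts of the request set by \emph{anchors} and places facilities on them. When there are too many anchors, it leaves some of them empty; we call these \emph{holes}. The two algorithms differ only in the choice of holes.

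We pretend that $o$ holds an unlimited stock, from which facilities are fetched and to which they are returned. At most $k$ will be in use once a request has been processed. Then $k$ real facilities can follow at no greater cost, since a return and a fetch during the same request can be replaced by a direct move.

\para{Groups} A \emph{group} $Q$ is a nonempty set of requests that have arrived. Requests at the same point count separately. The \emph{medoid} $v(Q)$ is a point of $Q$ with the least total distance to $Q$. The group is \emph{$\lambda$-tight} if $|Q|\cdot\diam(Q)\le\lambda$.

\para{Anchors and Offers} An anchor holds a group $Q$, sits at $v=v(Q)$, and has a radius $r>0$. Its \emph{ball} is the closed ball of radius $r$ around $v$. To \emph{offer} a group with medoid $x$ and radius $s$ to a family of anchors is to do the following.
\begin{enumerate}
\item If some anchor has $d(x,v)+3r\le15s$, the offer is \emph{covered} and nothing changes.
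\item Otherwise, if some anchors have $d(x,v)\le2r$, one of smallest radius among them \emph{jumps}. It takes the offered group, position and radius.
\item Otherwise, a new anchor is created with the offered group, position and radius.
\end{enumerate}
We keep two separate families, the outer and the inner anchors. Both start empty.

\para{Outer Anchors} Every group $Q$ with $v(Q)\ne o$ that is $(|v(Q)|/200)$-tight is offered to the outer family as soon as its last request arrives. The offered radius is $|v(Q)|/(100|Q|)$. The \emph{label} $\omega_a$ of an outer anchor $a$ is its distance from $o$ at creation.

\para{Levels and Stages} Let $K:=10^6$. The execution is divided into levels $i=0,1,\dots$, and level $i$ has a threshold $\lambda=\lambda_i$, with $\lambda_0:=B/k$. A request $x$ is \emph{inner} if $|x|\le\lambda$. An outer anchor $a$ is \emph{active} if $\omega_a>\lambda/2$. We write $z$ for the number of active outer anchors and $A$ for the family of inner anchors. There is a facility on every active outer anchor and on every inner anchor that is not a hole.

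A level has two stages, with $\sigma:=240\lambda$ in the first and $\sigma:=4\lambda$ in the second. At the start of a stage, each inner anchor gets radius $\sigma/|Q|$, where $Q$ is its group. During the stage, every $\lambda$-tight group $Q$ of inner requests is offered once to $A$, with radius $\sigma/|Q|$. Offers are made one at a time, and the rules below are checked after every change. A request is \emph{processed} when no offer remains.

The inner anchors present at the start of a stage are \emph{old} in that stage. For an old anchor $a$, let $p_a$ be its position at that moment, and let $\delta_a$ be the least distance $d(p_a,p_b)$ to another old anchor $b$. If there is none, let $\delta_a:=K\lambda$.

The first stage has no holes. It ends as soon as $|A|+z>k$.

\para{End of a Level} Consider the second stage. For an old anchor $a$, let $\mu_a$ be the largest size of a group of inner requests that has diameter at most $\delta_a/K$ and lies within $\delta_a/10$ of $p_a$. The \emph{weight} of $a$ is $w_a:=2\mu_a\delta_a/K$. Define
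\begin{itemize}
\item $H$ as the least power of two that is at least $\max\{0,|A|-k\}+z$;
\item $h$ as the least positive integer such that at least $k-h$ old anchors have weight at least $KB/h$.
\end{itemize}
During the stage, $H$ and the weights never decrease, and $h$ never increases.

The level ends as soon as $h\le17H$. We then set $h_i:=h$ and $\lambda_{i+1}:=KB/h_i$, and we delete all inner anchors except the old ones of weight at least $\lambda_{i+1}$. For each survivor $a$, let $m_a:=\lceil K\lambda_{i+1}/(2\delta_a)\rceil\le\mu_a$. If $m_a$ is at least three times the size of its group, then $a$ is \emph{refreshed}. Its new group consists of $m_a$ requests of a group that attains $\mu_a$, and it moves to their medoid.

\para{Holes} The second stage is divided into \emph{rounds}. An old anchor $a$ is \emph{light} if $w_a<KB/(17H)$. The set of light anchors only shrinks during the stage. Fix a proper two-coloring of a minimum spanning tree of the points $p_a$.

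The \emph{size} $n$ of a round is the number of light anchors at its start. Among the $\lceil n/2\rceil$ light anchors with smallest $|p_a|$, let $Z$ be a largest color class, and let $D:=\max_{a\in Z}|p_a|$. We will see that $16H<n\le2k$, so $|Z|\ge n/4>4H$. During the round, exactly $H$ light anchors of $Z$ are holes. The round ends, and its holes are refilled, when at most half of $Z$ is light, when $H$ changes, or when the level ends.

\emph{Randomized rule.} Order $Z$ uniformly at random. The holes are always the first $H$ light anchors in this order.

\emph{Deterministic rule.} Let $q:=\lfloor\sqrt n\rfloor$, so $2\le q\le k$. A maximal subset of $\{p_a:a\in Z\}$ with pairwise distances greater than $\sep_q(D)$ has fewer than $q$ points. It yields a partition of $Z$ into fewer than $q$ cells, in each of which the points $p_a$ have diameter at most $2\sep_q(D)$. Cut each cell into \emph{blocks} of size $\lfloor|Z|/(2H)\rfloor$, with at most one smaller block. This gives at most $q+4H$ blocks, and while the round lasts, more than $H$ of them contain a light anchor. We keep the holes in distinct blocks. When the anchor of a hole stops being light, the hole moves to a light anchor of the same block if there is one. Otherwise it moves to a light anchor of a block without a hole. Moving a hole from $a$ to $b$ means moving a facility from $b$ to $a$.

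\subsection{Analysis Overview}

Suppose that the requests fall on $O(k)$ points, all at distance about $L$ from $o$ and about $\eps L$ from each other, and that $B$ is about $kL$. An anchor is then simply a point with enough requests. Once anchors outnumber facilities, the adversary can place requests on holes. A random choice of holes is hit only $O(H)$ times per round. A deterministic choice can be hit $\Theta(k)$ times per level, at cost $\eps L$ each.

A surplus of $H$ anchors in level $i$ costs the offline algorithm about $H\lambda_i$, which is $\Omega(B\lambda_i/\lambda_{i+1})$. These costs add up over the levels, so the ratios $\lambda_i/\lambda_{i+1}$ have a bounded sum. Their product is $\Omega(1/k)$, so there are only $O(\psi(k))$ levels. The holes therefore cost about $\eps\psi(k)B$.

In a general space, the costs of different levels may be carried by the same requests. Lemma~\ref{lem:sum} shows that they still add up. Anchors also move, and Lemma~\ref{lem:anchors} bounds this movement by $O(B)$ over all levels together. Finally, anchors lie at many distances from $o$, and Lemma~\ref{lem:holes} sums the cost of the holes over these scales.

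\subsection{Upper Bound Analysis}

Fix $T$ with $\OPT_T<B$ and consider the execution up to time $T$. Choose a set $F^*$ of at most $k$ points, called \emph{centers}, such that $d^*(x):=d(x,F^*)$ satisfies
\[
\sum_{f\in F^*}|f|+\sum_{j\le T}d^*(x_j)\le B .
\]
Assign each request to a nearest center. Let $C_f$ be the set of requests assigned to $f$, and let $c_f:=\sum_{x\in C_f}d^*(x)$.

\subsubsection{Invariants}

A family of anchors is \emph{spaced} if any two of them satisfy $d(v,v')\ge\max\{r,r'\}+3\min\{r,r'\}$. The balls of a spaced family are disjoint, and decreasing radii keeps it spaced.

\begin{lemma}\label{lem:offers}
Offers keep a spaced family spaced, and a jump divides the radius by more than $3$. If an anchor gets from radius $r$ to radius $r'$ by jumps of total length $\ell$, then $\ell+3r'\le3r$. After an offer is made, it is covered and stays covered under further offers.
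\end{lemma}
\begin{proof}
If an anchor $(v,r)$ jumps to $(x,s)$, then $15s<d(x,v)+3r\le5r$. Hence $s<r/3$ and $d(x,v)+3s\le3r$. This gives every claim except spacing.

For spacing, let $(x,s)$ be an uncovered offer and let $(v',r')$ be an anchor that does not jump. If $d(x,v')\le2r'$, then some anchor $(v,r)$ with $r\le r'$ jumps. In this case $s<r'$ and $d(x,v')\ge r'+3r-2r>r'+3s$. If $d(x,v')>2r'$, then $15s<d(x,v')+3r'<\frac52d(x,v')$, so $d(x,v')>6s$. Thus $d(x,v')>r'+3s$, and if $s>r'$, also $d(x,v')>s+3r'$.
\end{proof}

\begin{lemma}\label{lem:groups}
Let $f$ be a center.
\begin{itemize}
\item[(a)] Every group $Q\subseteq C_f$ has $d(v(Q),f)\le3c_f/|Q|$.
\item[(b)] For every $\lambda>0$, every set of $n\ge1$ requests of $C_f$ contains a $\lambda$-tight group $Q$ that lies within $2c_f/n$ of $f$ and has $\lambda/|Q|\le8(c_f+\lambda)/n$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The request of $Q$ nearest to $f$ has total distance at most $2c_f$ to $Q$, and hence so has $v(Q)$. Now sum $d(v(Q),f)\le d(v(Q),x)+d(x,f)$ over $x\in Q$.

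(b) Let $y:=n\lambda/(4(c_f+\lambda))\le n/4$. Let $Q$ consist of the $\max\{1,\lfloor y\rfloor\}\ge y/2$ requests of the set nearest to $f$. Since $|Q|\le\lceil n/2\rceil$, they lie within $2c_f/n$ of $f$. Either $Q$ is a single request, or $|Q|\diam(Q)\le4yc_f/n\le\lambda$.
\end{proof}

\begin{lemma}\label{lem:outer}
The labels of the outer anchors sum to at most $210B$, and the facilities on outer anchors move $O(B)$ in total. Whenever a request has been processed, the requests that are not inner have total distance $O(B)$ to the active outer anchors.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:offers}, an outer anchor $a$ travels at most $0.03\,\omega_a$. Consider an outer anchor $(v,r)$ at time $T$. If its ball contains a center $f$, then $|f|\ge0.99|v|$. Otherwise, each request of its group has $d^*(x)>r/2$, and these values sum to more than $|v|/200$. The balls are disjoint and contain the groups, so $\sum|v|\le200B$. Hence $\sum\omega_a\le210B$. Thresholds increase (Lemma~\ref{lem:inv}(d), whose proof uses only the bound on the labels). So each anchor is active during a single interval, and its facility moves $O(\omega_a)$.

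A single request $x\ne o$ is offered with radius $|x|/100$, so its nearest outer anchor is within $0.15|x|$. If $|x|>\lambda$, that anchor has label at least $0.85|x|/1.03>\lambda/2$ and is active. It therefore suffices to bound the distance from the requests $x\neq o$ to the whole outer family.

Suppose that $n\ge1$ requests of $C_f$ have arrived. If $n|f|\le4c_f$, they pay at most $\sum|x|\le n|f|+c_f\le5c_f$. Otherwise, apply Lemma~\ref{lem:groups}(b) with parameter $|f|/400$. The resulting group has $|f|/2\le|v(Q)|\le3|f|/2$, so it has been offered, with radius $O((c_f+|f|)/n)$. Some outer anchor is thus within $O((c_f+|f|)/n)$ of $f$, and the $n$ requests pay $O(c_f+|f|)$. Summing over $f$ finishes the proof.
\end{proof}

An inner anchor with group $Q$ is \emph{supported} by a center $f$ if $d(v(Q),f)\le2\lambda/|Q|$. This distance is at most half its radius. Let $u_i$ be the largest number of unsupported inner anchors at any moment of level $i$, and let $z_i$ be the largest value of $z$ in that level.

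\begin{lemma}\label{lem:inv}
The following hold in every level $i$. Claims about $h_i$ and $\lambda_{i+1}$ apply if the level ends.
\begin{itemize}
\item[(a)] The family $A$ is spaced, and its groups are $\lambda_i$-tight groups of inner requests.
\item[(b)] An old anchor $a$ starts a stage with radius at most $\delta_a/60$. Its group stays within $\delta_a/20$ of $p_a$ during the stage, and within $\delta_a/10$ after a refresh. It travels at most $\delta_a$ in the stage, refresh included.
\item[(c)] $u_i\le B/\lambda_i$, $\ |A|\le k+u_i\le2k$, and $H\le2(u_i+z_i)$.
\item[(d)] $4\lambda_i\le\lambda_{i+1}\le KB$.
\item[(e)] A round of size $n$ has $n>16H$ and $h_i\le2n$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $i$. Assume that (a) and the radius bound in (b) hold at the start of the level. This is trivial for $i=0$. Then (a) persists by Lemma~\ref{lem:offers}. At the start of the second stage, the radii of a spaced family are divided by $60$, which gives the radius bound again. The rest of (b) follows from Lemma~\ref{lem:offers} and the definition of a refresh, because each group lies in the ball of its anchor.

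Each request $x$ in the group $Q$ of an unsupported anchor has $d^*(x)>\lambda_i/|Q|$. These groups are disjoint, so $u_i\le B/\lambda_i\le k$. Supported anchors have distinct centers, which gives (c). Lemma~\ref{lem:outer} gives $z_i\le420B/\lambda_i$. Hence $1\le h_i\le17H\le14314B/\lambda_i$, and (d) follows.

At the start of a round we have $h>17H$, so fewer than $k-17H$ old anchors are not light. There are more than $k-z\ge k-H$ old anchors, so $n>16H$. Moreover, more than $k-H-n$ old anchors have weight at least $KB/(17H)\ge KB/(H+n)$. Thus $h_i\le H+n\le2n$, proving (e).

It remains to establish the assumption for level $i+1$. If $a$ is refreshed, then $m_a\ge3$, so $m_a\le K\lambda_{i+1}/\delta_a$ and its new group is $\lambda_{i+1}$-tight. The other groups remain tight by (d). Every survivor has a group of size at least $m_a/3$, so its new radius is at most $1440\,\delta_a/K$. Its distance to any other survivor $b$ is at least $d(p_a,p_b)-(\delta_a+\delta_b)/10\ge0.8\,\delta_a$, which exceeds $60$ times this radius. This gives both spacing and the radius bound. For a single survivor, the radius bound holds because $K\ge60\cdot240$.
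\end{proof}

By (d) there are finitely many levels, so every request is eventually processed. At that moment at most $k$ facilities are in use, since $|A|+z\le k$ in a first stage and $|A|+z-H\le k$ in a second stage.

\subsubsection{Optimal Offline Algorithm Total Cost}

Let $e_i$ be the number of centers with $c_f>\lambda_i$, and let $y_i:=1+u_i+z_i+e_i$. By Lemma~\ref{lem:inv}(c),
\begin{equation}\label{eq:hy}
H\le2y_i\ \text{ throughout level $i$},\qquad\text{and}\qquad h_i\le34y_i .
\end{equation}

\begin{lemma}\label{lem:sum}
$\sum_iy_i\lambda_i=O(B)$.
\end{lemma}
\begin{proof}
The thresholds grow geometrically and are at most $KB$. Hence $\sum\lambda_i=O(B)$, $\sum z_i\lambda_i=O(\sum\omega_a)=O(B)$ and $\sum e_i\lambda_i=O(\sum c_f)=O(B)$. It remains to bound $U:=\sum u_i\lambda_i$.

Let $\mathcal U_i$ consist of the groups of $u_i$ anchors that are unsupported at the same moment of level $i$. For $Q\in\mathcal U_i$, let $\tau(Q):=\lambda_i/|Q|$. Then $\diam(Q)\le\tau(Q)<d^*(x)$ for all $x\in Q$. The corresponding anchors are spaced and have radii at least $4\tau(Q)$, so $Q$ is at distance more than $3\tau(Q)$ from every other group of $\mathcal U_i$.

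For $j>i$, say that $Q'\in\mathcal U_j$ \emph{shadows} $Q\in\mathcal U_i$ if the two groups intersect and $\tau(Q')\le2\tau(Q)$. In that case $\diam(Q')\le2\tau(Q)$, so $Q'$ meets no other group of $\mathcal U_i$. Thus $Q'$ shadows at most one group per level. Give each group of $\mathcal U_i$ the value $\lambda_i$. The shadowed groups have total value at most $\sum_ju_j\sum_{i<j}\lambda_i\le U/3$.

For each unshadowed group $Q$, charge $\tau(Q)$ to each of its requests, which distributes exactly its value. A request $x$ is charged at most once per level. Each charge is more than twice the previous one and less than $d^*(x)$, so $x$ receives at most $2d^*(x)$. Therefore $2U/3\le2B$.
\end{proof}

\subsubsection{Online Algorithm Assignment Cost}

\begin{lemma}\label{lem:assign}
Whenever a request has been processed, the assignment cost is $O(B)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:outer}, we only need to consider inner requests. We first bound their distance to $A$, holes included. Call a center \emph{matched} if it supports an anchor whose ball contains no other center.

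\emph{Unmatched centers.} At least $|A|-u_i$ anchors are supported. Their balls are disjoint, and each contains either a matched center or at least two centers. So there are at least $2(|A|-u_i)-k$ matched centers and at most $2(k-|A|+u_i)$ unmatched ones. This is $O(B/\lambda)$, because $k-|A|\le h_{i-1}=KB/\lambda$ for $i\ge1$, and $k=B/\lambda$ for $i=0$. Suppose that $C_f$ currently has $n\ge1$ inner requests. The group from Lemma~\ref{lem:groups}(b) has been offered in this stage, so some anchor is within $O((c_f+\lambda)/n)$ of $f$. These requests pay $O(c_f+\lambda)$, which sums to $O(B)$ over the unmatched centers.

\emph{Matched centers.} Let $f$ be matched to the anchor $(v,r)$ with group $Q$ of size $m$, so $r\ge4\lambda/m$. A request of $Q$ is within $3r/4$ of $f$ and farther than $3r/4$ from the other centers. Hence $Q\subseteq C_f$ and $d(v,f)\le\min\{3c_f/m,\,2\lambda/m\}$.

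Fewer than $60m$ inner requests lie within $\lambda/(120m)$ of $f$. Otherwise $60m$ of them would form a $\lambda$-tight group, offered with radius $r/60$. An anchor $(v',r')$ covering this offer would have $r'\le r/12$ and $d(v,v')\le r/2+r/480+r/4<r$, contradicting spacing. These nearby requests therefore pay at most $60m\cdot3c_f/m$ more at $v$ than at $f$, in total. Every other inner request $x\in C_f$ pays at most $2\lambda/m\le240\,d^*(x)$ more. So the inner requests of $C_f$ pay $O(c_f)$.

\emph{Holes.} In a minimum spanning tree, every point has a neighbor at its nearest-neighbor distance. So for each hole $a$ there is an old anchor $b$ of the other color with $d(p_a,p_b)=\delta_a\ge\delta_b$. This anchor is not a hole, and it is currently within $1.1\,\delta_a$ of $a$. Redirect to $b$ the inner requests whose nearest anchor is $a$. At most $\mu_a$ of them lie within $\delta_a/(2K)$ of $a$, and together they pay an extra $1.1\,\mu_a\delta_a=O(w_a)=O(B/H)$. The distance of each of the others grows by a factor of at most $1+2.2K$. There are $H$ holes, so the total remains $O(B)$.
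\end{proof}

\subsubsection{Online Algorithm Movement Cost}

For $\rho>0$, define the non-increasing function
\[
N(\rho):=\bigl|\{f\in F^*:|f|\ge\rho/2\}\bigr|+\sum_{i:\,\lambda_i\ge\rho}y_i .
\]

\begin{lemma}\label{lem:profile}
We have $\int_0^\infty N(\rho)\,d\rho=O(B)$. At any moment, at most $N(\rho)$ inner anchors are at distance at least $\rho$ from $o$.
\end{lemma}
\begin{proof}
The integral equals $2\sum|f|+\sum y_i\lambda_i$. Consider a moment of level $i$. If $\rho>\lambda_i$, there are no such anchors. Otherwise, set aside the at most $u_i$ unsupported anchors and the at most one anchor whose ball contains $o$. Every other anchor $(v,r)$ has $r<|v|$, so its center satisfies $|f|\ge|v|-r/2\ge|v|/2$. These centers are distinct.
\end{proof}

\begin{lemma}\label{lem:anchors}
Fetching a facility for every inner anchor at its creation, following its jumps and refreshes, and returning the facility at its deletion costs $O(B)$ in total.
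\end{lemma}
\begin{proof}
Put $y_{-1}:=k$, $\lambda_{-1}:=\lambda_0$ and
\[
E_i:=y_{i-1}\lambda_{i-1}+y_i\lambda_i+\int_{\lambda_{i-1}}^{\lambda_i}N(\rho)\,d\rho .
\]
Then $\sum E_i=O(B)$. Call a set of anchors \emph{$i$-small} if it has $O(y_{i-1}+y_i)$ members. Suppose that the members of such a set $S$ are present at the same moment and lie within $\lambda_i$ of $o$. Then Lemma~\ref{lem:profile} gives
\begin{equation}\label{eq:small}
\sum_{a\in S}|v_a|\le\int_0^{\lambda_i}\min\{|S|,N(\rho)\}\,d\rho=O(E_i),
\end{equation}
where $v_a$ is the position of $a$. Also, every old anchor has $\delta_a\le2|p_a|$, except for one nearest to $o$, which has $\delta_a\le K\lambda$. So any set $S$ of old anchors of a stage satisfies
\begin{equation}\label{eq:delta}
\sum_{a\in S}\delta_a\le K\lambda+2\sum_{a\in S}|p_a| .
\end{equation}
By \eqref{eq:hy}, we have $k-34y_{i-1}\le|A|\le k+u_i$ throughout level $i$.

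\emph{Deletions.} At most $u_i+h_i=O(y_i)$ anchors are deleted at the end of level $i$, each at cost at most $\lambda_i$.

\emph{New anchors.} The anchors created in a stage of level $i$ form an $i$-small set. One that is created at $x$ with radius $s$ costs at most $|x|+3s$ in this stage. If $|x|\ge4s$, its last position $v$ in the stage has $|v|\ge|x|/4$, so it costs at most $7|v|$. By \eqref{eq:small}, these costs sum to $O(E_i)$.

If $|x|<4s$, the anchor costs at most $7s$. Let $(x',s')$ be a later creation in the stage with $|x'|<4s'$. The earlier anchor did not cover this offer, so by Lemma~\ref{lem:offers},
\[
15s'<d(x',x)+3s<4s'+7s .
\]
Thus $s'<7s/11$, and these costs sum to $O(\sigma)=O(\lambda_i)$.

\emph{Old anchors.} Call an old anchor $a$ \emph{steady} in a stage if, at its start, $a$ is supported by a center $f$ with $c_f\le\lambda$, and $f$ is the only center in the open ball of radius $\delta_a/2$ around $p_a$. These open balls are disjoint. In level $i$, at least $k-34y_{i-1}-u_i$ of them contain a center, so at most $34y_{i-1}+u_i$ contain two or more. Hence at most $34y_{i-1}+2u_i+e_i$ old anchors are not steady, and they form an $i$-small set. Each travels at most $\delta_a$ in the stage. By \eqref{eq:small} and \eqref{eq:delta}, they cost $O(E_i)$.

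If $a$ is steady with center $f$, then all its groups in the stage, including one obtained by a refresh, lie within $\delta_a/10$ of $p_a$. They are therefore contained in $C_f$. Consider a maximal run of consecutive stages in which $a$ is steady. Consecutive stages share a group, so $f$ is the same throughout the run. Each jump or refresh at least triples the size of the group. Let $m$, $\lambda$ and $\delta_a$ be the group size, threshold and distance at the start of the run. By Lemmas~\ref{lem:groups}(a) and~\ref{lem:inv}(b), the travel in the \emph{whole run} is at most
\[
\sum_{j\ge0}\frac{4c_f}{3^jm}=\frac{6c_f}{m}\le\frac{6\lambda}{m}\le\delta_a .
\]
The anchors that begin a run in a given stage were new or not steady in the preceding stage, say of level $i$. They form an $i$-small set and begin the run within $\lambda_i$ of $o$. By \eqref{eq:small} and \eqref{eq:delta}, their runs cost $O(E_i+\lambda)$. Summing over all stages proves the lemma.
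\end{proof}

\begin{lemma}\label{lem:holes}
Creating, moving and refilling holes costs $O(B)$ in expectation under the randomized rule, and $O((1+g)(B+kL_0))$ under the deterministic rule.
\end{lemma}
\begin{proof}
\emph{One round.} At least $n/2$ old anchors have $|p_a|\ge D$, so a round of level $i$ satisfies
\begin{equation}\label{eq:nD}
0<D\le\lambda_i\qquad\text{and}\qquad n\le2N(D).
\end{equation}
Each $a\in Z$ has $\delta_a\le2D$ and stays within $1.1D$ of $o$. Two anchors $a,b\in Z$ stay within $1.1\,d(p_a,p_b)$ of each other. Creating and refilling the holes thus costs $O(HD)$.

The anchors, weights and rounds do not depend on the random choices. Under the randomized rule, an anchor that stops being light was therefore a hole with probability at most $2H/|Z|$. So the expected number of moves is at most $2H$, and the round costs $O(HD)$ in expectation.

Under the deterministic rule, a hole leaves a block only when the block has no light anchor left. There are hence at most $q+4H$ moves between blocks. If $\nu$ anchors stop being light during the round, it costs
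\begin{equation}\label{eq:round}
O(HD)+O\bigl(\sqrt n\,D+\nu\cdot\sep_q(D)\bigr).
\end{equation}

\emph{The sum of $HD$.} Call a round \emph{complete} if it ends with at most half of $Z$ light. The other rounds of level $i$ have distinct values of $H$, which are powers of two. By \eqref{eq:hy} and \eqref{eq:nD}, they contribute $O(y_i\lambda_i)$.

A complete round reduces the number of light anchors to at most $7n/8$. Also $H\le\sqrt{Hn}\le\sqrt{2y_in}$. By \eqref{eq:nD}, the complete rounds of level $i$ with $D\ge\rho$ therefore have $\sum H=O(\sqrt{y_iN(\rho)})$. Their sum of $HD$ is, up to a constant factor, at most
\[
\int_0^{\lambda_i}\!\sqrt{y_iN(\rho)}\,d\rho
\le\int_0^{\lambda_i}\!\Bigl(y_i\sqrt{\lambda_i/\rho}+N(\rho)\sqrt{\rho/\lambda_i}\Bigr)d\rho
=2y_i\lambda_i+\int_0^{\lambda_i}\!N(\rho)\sqrt{\rho/\lambda_i}\,d\rho .
\]
Since $\sum_{i:\lambda_i\ge\rho}\sqrt{\rho/\lambda_i}\le2$, Lemmas~\ref{lem:sum} and~\ref{lem:profile} bound the sum over all levels by $O(B)$. This proves the randomized bound.

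\emph{The second term of \eqref{eq:round}.} Say that a round has \emph{class} $j$ if $2^j\le n<2^{j+1}$, so $16\le2^j\le2k$. By \eqref{eq:nD}, such a round has $D\le D_j:=\sup\{\rho>0:N(\rho)\ge2^{j-1}\}$, where $\sup\emptyset=0$. Note that
\begin{equation}\label{eq:Dj}
\sum_j2^jD_j\le4\int_0^\infty N(\rho)\,d\rho=O(B).
\end{equation}
A level has $O(j)$ rounds of class $j$: at most six are complete, and the others have distinct powers of two $H<2^{j+1}$. Their values $\nu$ sum to less than $2^{j+1}$. By \eqref{eq:sep} and $\psi(q)=\Omega(\psi(2^j))$, their second terms sum to
\begin{equation}\label{eq:class}
O\Bigl(j2^{j/2}D_j+\frac{2^jg\,(D_j+L_0)}{\psi(2^j)}\Bigr)
=O\Bigl(\frac{(1+g)\,2^j(D_j+L_0)}{\psi(2^j)}\Bigr).
\end{equation}

We claim that only $O(\psi(2^j))$ levels contain a round of class $j$. By \eqref{eq:hy} and Lemma~\ref{lem:sum}, the ratios $\lambda_i/\lambda_{i+1}=h_i\lambda_i/(KB)$ sum to at most a universal constant $C$. Let $i$ be the first level with a round of class $j$, and let $i+1+t$ be the last level of the execution. We may assume $t\ge1$. By Lemma~\ref{lem:inv}(d) and (e), and the inequality of arithmetic and geometric means,
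\[
2^{-j-2}<\frac1{h_i}\le\frac{\lambda_{i+1}}{\lambda_{i+1+t}}
=\prod_{l=i+1}^{i+t}\frac{\lambda_l}{\lambda_{l+1}}\le\Bigl(\frac Ct\Bigr)^t .
\]
Hence $t=O(j/\log j)=O(\psi(2^j))$, as claimed. Multiplying \eqref{eq:class} by this bound and summing over $j$ with \eqref{eq:Dj} gives $O((1+g)(B+kL_0))$.
\end{proof}

Lemmas~\ref{lem:outer}, \ref{lem:assign}, \ref{lem:anchors} and~\ref{lem:holes} together prove Proposition~\ref{prop}.

\begin{proof}[\bf Proof of Theorems~\ref{thm:upper} and~\ref{thm:rand}(a)]
Let $g:=1+\Gamma_k(X)$, so $\eps_q<g/\psi(q)$ for $2\le q\le k$. There is thus an $L_0$ such that $\sep_q(L)\le gL/\psi(q)$ for all these $q$ and all $L\ge L_0$. As $\sep_q$ is non-decreasing, \eqref{eq:sep} holds.

First move all facilities to $o$, at cost $\Delta$. The optimum $\OPT'_t$ from this configuration is at most $\OPT_t+\Delta$. At time $t$, let $B$ be the least number $2^j$, $j\in\mathbb Z$, that exceeds $\max\{\OPT'_t,kL_0\}$. While this maximum is zero, all requests are at $o$ and we do nothing. Whenever $B$ changes, return the facilities to $o$ and run the algorithm of Proposition~\ref{prop} afresh on all requests so far. Returning costs at most as much as the movement of the abandoned run. The budgets grow geometrically, so
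\begin{equation}\label{eq:final}
\cost_t=O\bigl((1+g)(\OPT_t+\Delta+kL_0)\bigr).
\end{equation}
For the randomized algorithm, omit $kL_0$ from the choice of $B$. The same argument gives expected cost $O(\OPT_t+\Delta)$.
\end{proof}

\section{OMFL: A Lower Bound Analysis}\label{sec:lower}

This section proves Theorems~\ref{thm:lower} and~\ref{thm:rand}(b), and then derives Corollary~\ref{cor}.

\para{Outline of the Analysis} We tie down all but $n$ facilities and place the further requests on $2n$ well-separated points. As in \cite{GK}, each phase loads a smaller set of points more heavily, always choosing a point that the algorithm has left empty. We let the loads grow so fast that an algorithm which declines to follow pays as much in assignment cost as it would have paid for moving in all phases. The surplus of points over facilities shrinks at the same rate, so the offline cost stays comparable to one trip per facility. Placing the construction at a large scale makes every additive constant irrelevant.

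\subsection{Lower Bound Execution}

Fix a deterministic algorithm and an integer $\ell\ge2$. Let $n\le k$ be a positive multiple of $\ell^{2\ell}$. Suppose that we are given
\begin{itemize}
\item a set $V_0$ of $2n$ points with pairwise distances in $[s,2L]$, where $s>0$;
\item a set $Y$ of $k-n$ points, each at distance more than $s/3$ from $V_0$.
\end{itemize}
Let $C:=\ell ns/20$. Choose $\eta>0$ so that the closed balls of radius $\eta$ around the points of $Y$ are disjoint and at distance at least $s/3$ from $V_0$. Phase $0$ places $\lceil C/\eta\rceil$ requests on each point of $Y$.

Let $n_i:=n/\ell^{2i}$ for $0\le i\le\ell$. For $i\ge1$, let $W_i:=\ell^{2i-1}$, so that $n_iW_i=n/\ell$. Phase $i\in\{1,\dots,\ell\}$ has $n+n_i$ steps. A step considers the points of $V_{i-1}$ not yet picked in this phase, picks one that is farthest from the algorithm's facilities, and places $W_i$ requests on it. The picked points form $V_i$. Thus $V_0\supseteq V_1\supseteq\dots\supseteq V_\ell$ and $|V_i|=n+n_i$.

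\subsection{Online Algorithm Total Cost}

\begin{lemma}\label{lem:on}
At some time of the execution, the algorithm has total cost at least $C=\ell ns/20$.
\end{lemma}
\begin{proof}
Suppose that its cost always stays below $C$. From the end of phase $0$ on, each point of $Y$ then has a facility within distance $\eta$. These $k-n$ facilities are distinct and at distance at least $s/3$ from $V_0$. Each of the other $n$ facilities is at distance less than $s/3$ from at most one point of $V_0$. So throughout phase $i$, at least $n_{i-1}$ points of $V_{i-1}$ are at distance at least $s/3$ from all facilities.

After each step of phase $i$, the number of points picked in this phase that are farther than $s/6$ from all facilities is less than
\[
\frac{C}{W_i\,s/6}=0.3\,\ell^2n_i=0.3\,n_{i-1}.
\]
This has two consequences. First, every point is at distance at least $s/3$ from all facilities when it is picked. Second, at the end of the phase, at least $n+n_i-0.3\,n_{i-1}\ge0.7n$ picked points have a facility within $s/6$.

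For $p\in V_0$, let $\phi_p(x):=\max\{0,s/3-d(p,x)\}$. These functions are $1$-Lipschitz, and at most one is positive at any point. So a move increases at most one of them, and by at most its length. For each of the $0.7n$ points $p$ above, some facility has increased $\phi_p$ from $0$ to at least $s/6$ during the phase. The movement in the phase is therefore at least $0.7ns/6>ns/10$. Over $\ell$ phases this exceeds $C$, a contradiction.
\end{proof}

\subsection{Optimal Offline Algorithm Total Cost}

\begin{lemma}\label{lem:off}
A configuration that consists of $Y$ and $n$ points of $V_\ell$ has assignment cost at most $2nL$ at all times.
\end{lemma}
\begin{proof}
The requests of phase $0$ cost nothing. Exactly $n_i$ points of $V_i$ have no facility, so the requests of phase $i$ cost at most $n_iW_i\cdot2L=2nL/\ell$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We may assume that $\Gamma_k(X)=\eps_q\psi(q)>0$ for some $33\le q\le k$. Otherwise $\Gamma_k(X)=O(1)$, and $\gamma\ge1$ suffices. Let $\ell\ge2$ be the largest integer with $2\ell^{2\ell}+1\le q$, so $\ell=\Omega(\psi(q))$. Put $n:=\ell^{2\ell}$ and $\eps:=\eps_q/2$. The space is unbounded, so we can fix a set $Y$ of $k-n$ points.

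For arbitrarily large $L$, there are $2n+1$ points within $L$ of $o$ with pairwise distances at least $s:=\eps L$. At most one of them is at distance less than $s/2$ from $o$. Let $V_0$ consist of $2n$ of the others. For large $L$, the set $Y$ lies within $s/7$ of $o$, so it is farther than $s/3$ from $V_0$.

By Lemma~\ref{lem:off}, the execution has $\OPT_t\le3nL+c_0$ at all times, where $c_0$ does not depend on $L$. By Lemma~\ref{lem:on},
\[
\ell n\eps L/20\le\gamma\,(3nL+c_0)+\beta .
\]
Letting $L$ grow gives $\gamma\ge\eps\ell/60=\Omega(\Gamma_k(X))$.
\end{proof}

\subsection{Randomized Algorithms and Specific Metrics}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rand}(b)]
Fix a set $Y$ of $k$ points and $\eta>0$ such that the closed $\eta$-balls around them are disjoint. Take a point $x$ with $L:=|x|$ large, and place two requests on it. Let $R$ be the largest distance of a facility from $o$ afterwards, capped at $L$. The algorithm's cost is at least $R+2(L-R)-o(L)$, and the optimum is at most $L+o(L)$. Hence $2L-\E[R]\le\gamma L+o(L)$.

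Now place $\lceil4L/\eta\rceil$ requests on each point of $Y$. The optimum is at most $2L+o(L)$. If some point of $Y$ has no facility within $\eta$, the algorithm pays at least $4L\ge2L+2R$. Otherwise, all facilities are within $\eta$ of $Y$. The algorithm has then moved at least $2R-o(L)$ and pays at least $2L-o(L)$ for the requests on $x$. Hence $L+\E[R]\le\gamma L+o(L)$. Adding the two inequalities gives $\gamma\ge3/2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
(a) We always have $\Gamma_k(X)\le2\psi(k)$. For each $n$, the binary tree and the hyperbolic plane contain $n$ geodesic rays from $o$ whose points at distance $L$ from $o$ are $2L-o(L)$ apart. So $\eps_n=2$ in both spaces.

(b) In a normed space, $\sep_n(L)=\eps_nL$. Comparing volumes in a covering and in a packing of the unit ball gives $n^{-1/m}\le\eps_n\le4n^{-1/m}$. Thus $\eps_n\ge1/2$ for $n\le2^m$. For $n=2^{tm}$ with $t\ge1$, we have $\eps_n\psi(n)\le4\cdot2^{-t}\,t\,\psi(2^m)=O(\psi(2^m))$. Hence $1+\Gamma_k(X)=\Theta(\psi(\min\{k,2^m\}))$.

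(c) Let $o$ be the common starting point, so $\Delta=0$. Condition \eqref{eq:sep} holds with $L_0=0$ for $g=2\psi(k)$ in every space, and for $g=\Gamma_k(X)$ in a normed space. The derivation of \eqref{eq:final} uses only this condition.

(d) Let $\ell$ be the largest integer with $\ell^{2\ell}\le k$, and let $n\ge k/2$ be the largest multiple of $\ell^{2\ell}$ that is at most $k$. Choose disjoint sets $V_0$ and $Y$, with $s=1$ and $L=1/2$. Lemma~\ref{lem:off} gives $\OPT_t\le k+n\le2k$, and Lemma~\ref{lem:on} gives $2\gamma k+\beta\ge\ell k/40$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The ratio $1+\eps$ that Ghodselahi and Kuhn obtain on uniform metrics cannot be extended, for $\eps<1/2$, to any unbounded space. A deterministic ratio independent of $k$ is possible exactly on the spaces where $\eps_n\psi(n)$ is bounded. In general, the optimal deterministic ratio is $\Theta(1+\Gamma_k(X))$ and the optimal randomized ratio is $\Theta(1)$.

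Two questions remain. Our constants are large, and we do not know the optimal randomized ratio even on the line, where our lower bound is $3/2$. Also, our algorithms examine all groups of requests and compute the offline optimum. We have not tried to make them efficient, and it would be useful to obtain the same guarantees with small update time.

\end{document}
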